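# An exact empirical Bayes confidence interval that is always shorter than the direct interval and has second-order optimal length

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a small area mean in the Fay–Herriot model with $m$ areas, Yoshimori and Lahiri (2014) gave an empirical Bayes confidence interval that is always shorter than the direct interval and has coverage error $O(m^{-3/2})$ at each fixed positive model variance. We remove the coverage error altogether. We construct a nonrandomized interval, always shorter than the direct interval, whose two tail probabilities equal $\alpha/2$ for all values of the hyperparameters, including zero model variance. Its expected length converges to that of the Bayesian credible interval uniformly in the model variance. The $O(m^{-1})$ term of the expected length attains a local minimax lower bound that holds for all second-order correct intervals. For arbitrary sampling variances and covariates, we also show that an equivariant interval that is exact and always shorter exists if and only if there are at least three residual degrees of freedom and the leverage of the area is less than one.

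## 1. Introduction

The model of Fay and Herriot (1979) describes direct survey estimates $y_j$ of small area means $\theta_j$ in two levels. For $j=1,\dots,m$,

- Level 1 (sampling distribution): $y_j\mid\theta_j\overset{\rm ind}{\sim}N(\theta_j,D_j)$;
- Level 2 (prior distribution): $\theta_j\overset{\rm ind}{\sim}N(x_j'\beta,A)$.

The variances $D_j>0$ and covariates $x_j\in\mathbb R^p$, $0\le p<m$, are known. The hyperparameters $\beta\in\mathbb R^p$ and $A\ge0$ are unknown. We seek an interval for one mean $\theta_i$. As in Morris (1983), coverage is computed under the joint distribution of $y$ and $\theta$, with $(\beta,A)$ fixed.

Let $z=\Phi^{-1}(1-\alpha/2)$. The direct interval $y_i\pm z\sqrt{D_i}$ has coverage exactly $1-\alpha$, but it ignores the other areas. If $(\beta,A)$ were known, one would use the credible interval
$$
[L^B,U^B]=(1-B_i)y_i+B_ix_i'\beta\pm z\sigma_i(A),\qquad B_i=\frac{D_i}{A+D_i},\quad \sigma_i^2(A)=\frac{AD_i}{A+D_i}.
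$$
It has the same coverage and is shorter. Substituting estimates of $(\beta,A)$, as in Cox (1975), gives an empirical Bayes (EB) interval. This keeps the advantage in length but introduces a coverage error of order $m^{-1}$.

Several methods reduce this error. Datta, Ghosh, Smith and Lahiri (2002) and Basu, Ghosh and Mukerjee (2003) used analytic corrections. Chatterjee, Lahiri and Li (2008) reached $O(m^{-3/2})$ with the parametric bootstrap. Hall and Maiti (2006) reached higher orders by bootstrap calibration of an interval centered at the regression estimate. None of these intervals is shown to be always shorter than the direct one.

Yoshimori and Lahiri (2014) obtained an always shorter interval with coverage error $O(m^{-3/2})$ by inserting an adjusted residual maximum likelihood estimator of $A$ in the Cox interval. Hirose (2017) obtained the same two properties under a weaker condition on the leverage. Sen, Hirose and Lahiri (2025) derived a matching prior for both intervals. The coverage statements in these three papers are asymptotic and require $A>0$.

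Some finite-sample results are also available. Qiu, Zhang and Liu (2018) and Nguyen and Gupta (2023) gave intervals with coverage at least $1-\alpha$ in the equal variance model. Burris and Hoff (2020), following Pratt (1963) and Yu and Hoff (2018), obtained exact coverage conditionally on $\theta_i$ and the other areas. That requirement is too strong to allow an always shorter interval; see Remark 3. Casella and Hwang (2012) review earlier shrinkage intervals whose coverage was studied numerically.

In this paper we show that an interval can (i) have no coverage error at any $(\beta,A)$, (ii) be shorter than the direct interval in every sample, and (iii) have locally minimax expected length up to $o(m^{-1})$. To our knowledge, even the compatibility of (i) and (ii) was not known.

Section 2 lists notation and regularity conditions. Section 3 states the results, and Section 4 constructs the interval. The theorems are proved in Appendix A and the lemmas in Appendix B.

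## 2. Notation and regularity conditions

The area $i$, its variance $D_i$ and the level $\alpha\in(0,1)$ are fixed. We use the following notation.

- $X=(x_1,\dots,x_m)'$, which always has rank $p$, and $q_i=x_i'(X'X)^{-1}x_i$.
- $V=\operatorname{diag}(A+D_1,\dots,A+D_m)$ and $\mu=x_i'\beta$.
- $\nu_1=x_i'(X'V^{-1}X)^{-1}x_i$ and $\nu_2=2/\operatorname{tr}(V^{-2})$.
- $g_{2i}=B_i^2\nu_1$ and $g_{3i}=B_i^2\nu_2/(A+D_i)$, the usual second-order terms in the mean squared error of the EB estimator.
- $\Phi$ and $\phi$ are the standard normal distribution function and density.
- A prime denotes transposition, and a dot denotes the derivative of a function of one variable.
- $C$ and $c$ are positive constants that may change from line to line.

An interval $I=[L(y),U(y)]$, with length $|I|=U-L$, is called

- *exact* if $P(\theta_i<L)=P(\theta_i>U)=\alpha/2$ for all $\beta\in\mathbb R^p$ and $A\ge0$;
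- *always shorter* if $0<|I|<2z\sqrt{D_i}$ for all $y\in\mathbb R^m$;
- *equivariant* if $I(y+Xb)=I(y)+x_i'b$ for all $b\in\mathbb R^p$.

The direct, Cox and Yoshimori–Lahiri intervals are equivariant. Statements about large $m$ use the following conditions.

**R1.** $p$ is fixed.

**R2.** $q_i=O(m^{-1})$.

**R3.** $0<\underline D\le D_j\le\overline D<\infty$ for all $j$ and $m$.

## 3. An exact and second-order efficient empirical Bayes confidence interval

For $A>0$ define
$$
\Gamma_i(A)=\frac{z}{\sigma_i(A)}\Big\{g_{2i}+\Big(1+\frac{z^2D_i}{4A}\Big)g_{3i}\Big\}.
$$
Under R1–R3, this quantity is of exact order $m^{-1}$. Our main result is the following.

**Theorem 1.** *Under R1–R3, there are equivariant intervals $I_i^{E}$, defined for every $m$ with $m\ge p+3$ and $q_i<1$, such that:*

*(i) for each such $m$, the interval $I_i^E$ is exact and always shorter;*

*(ii) uniformly in $\beta$, and in $A$ over compact subsets of $(0,\infty)$,*
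$$
E|I_i^E|=2z\sigma_i(A)+\Gamma_i(A)+o(m^{-1});
$$

*(iii) $\sup_{\beta,\,A\ge0}\big|E|I_i^E|-2z\sigma_i(A)\big|\to0$ as $m\to\infty$.*

The next theorem shows that $\Gamma_i$ cannot be reduced throughout any range of values of $A$, however small. The competing intervals need not be exact, always shorter or equivariant.

**Theorem 2.** *Assume R1–R3 and let $0<A_1<A_2<\infty$. Consider any sequence of intervals $I$ with $P(\theta_i\in I)\ge1-\alpha-o(m^{-1})$, uniformly in $\beta$ and $A\in[A_1,A_2]$. Then*
$$
\liminf_{m\to\infty}\ \sup_{\beta,\ A\in[A_1,A_2]}\frac{E|I|-2z\sigma_i(A)}{\Gamma_i(A)}\ge1 .
$$

The last theorem identifies the designs for which an equivariant interval can be exact and always shorter. It needs none of R1–R3.

**Theorem 3.** *Let $D_1,\dots,D_m>0$ be arbitrary.*

*(i) If $m\ge p+3$ and $q_i<1$, there is an equivariant interval that is exact and always shorter.*

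*(ii) If $m\le p+2$ or $q_i=1$, every equivariant, always shorter interval has coverage below $1-\alpha$ for some $A$.*

**Remark 1.** Yoshimori and Lahiri (2014, Corollary to Theorem 4) showed that, up to $O(m^{-3/2})$, their estimator $\hat A_{i;\rm gls}$ has mean squared error $\nu_2$ and bias
$$
\nu_1+\nu_2\Big\{\frac2{A+D_i}+\frac{(1+z^2)B_i}{4A}\Big\}.
$$
We have $\dot\sigma_i=B_i^2/(2\sigma_i)$ and $\ddot\sigma_i/\dot\sigma_i=-2/(A+D_i)-B_i/(2A)$. A Taylor expansion, with their bound $E|\hat A_{i;\rm gls}-A|^3=O(m^{-3/2})$, shows that their interval also has expected length $2z\sigma_i+\Gamma_i+o(m^{-1})$. Thus exactness costs no length to this order. Theorem 2 also shows that the length of their interval is second-order optimal.

**Remark 2.** The positivity of $\hat A_{i;\rm gls}$ was proved under $m>(p+4)/(1-q_i)$, and the area-specific interval of Hirose (2017) requires $m>p+4$. Theorem 3 replaces these conditions by one that is necessary and sufficient among equivariant intervals.

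**Remark 3.** Suppose that an interval has coverage $1-\alpha$ conditionally on $\theta_i$ and the other direct estimates. After fixing those estimates, Theorem 3(ii) with $m=1$ and $p=0$ shows that it is not always shorter. Hence our interval must have a conditional coverage that varies, yet averages to $1-\alpha$ for every $A$.

## 4. Construction of the interval

From now on we rescale the data so that $D_i=1$. In this section $q_i<1$.

### 4.1. Inverting tests

Put $n=m-p-1$ and $\rho=\sqrt{1-q_i}$. Let the columns of $K$, numbered $0,\dots,n$, form an orthonormal basis of the orthogonal complement of the column space of $X$. The $i$th row of $K$ has norm $\rho$, so after a rotation it equals $(\rho,0,\dots,0)$.

For a trial value $\theta$, let $y(\theta)$ be $y$ with $y_i$ replaced by $\theta$, and put
$$
\xi=K'y(\theta)=(\xi_0,r')'.
$$
The vector $r\in\mathbb R^n$ is free of $\theta$, and $\partial\xi_0/\partial\theta=\rho$. At $\theta=\theta_i$, the vector $\xi$ is independent of $e_i=y_i-\theta_i\sim N(0,1)$. After a further rotation of columns $1,\dots,n$, its distribution is
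$$
\xi\sim N(0,A\,\mathrm{Id}+\Delta),\qquad
\Delta=\begin{pmatrix}d_0&\mathbf c'\\ \mathbf c&\operatorname{diag}(d_1,\dots,d_n)\end{pmatrix}. \tag{4.1}
$$
Here $\Delta=K'D^0K$, where $D^0$ is $\operatorname{diag}(D_1,\dots,D_m)$ with $D_i$ replaced by zero. Column $0$ of $K$ has squared norm $q_i$ outside its $i$th entry. Under R3, therefore,
$$
0\le d_0\le\overline Dq_i,\qquad |\mathbf c|\le\overline D\sqrt{q_i},\qquad \underline D\le d_j\le\overline D\quad(j\ge1). \tag{4.2}
$$

As in Pratt (1963) and Yu and Hoff (2018), we invert tests whose acceptance regions depend on the trial value and, in the latter paper, on the other areas. Given functions $h$ and $u$ of $\xi$, put
$$
F_+=\Phi(z)+h+u,\qquad F_-=\Phi(-z)-h+u,
$$
$$
I(h,u)=\{\theta: F_-\le\Phi(y_i-\theta)\le F_+\}. \tag{4.3}
$$
The pair $(0,0)$ gives the direct interval.

Let $J=\phi\circ\Phi^{-1}$ and $\Psi(x)=\Phi(\Phi^{-1}(x)+2z)$, both extended continuously to $[0,1]$. A pair $(h,u)$ of continuously differentiable functions of $\theta$ is *feasible* if, for all $\theta$,

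(a) $0\le F_-\le F_+\le1$;

(b) $\dot F_\pm+J(F_\pm)\ge0$;

(c) $\Psi(F_-(\theta+2z))-F_+(\theta)\ge0$.

It is *strictly feasible* if all these inequalities are strict and $F_\pm$ stay in a compact subset of $(0,1)$. We call the left side of (c) the *slack*. A pair has *margin* $\kappa(\cdot)$ if it is feasible and the slack of $(h/2,u/2)$ is at least $\kappa(\cdot)$.

Since $\ddot J=-1/J$ and $\dot\Psi(x)=\exp\{-2z\Phi^{-1}(x)-2z^2\}$, both $J$ and $\Psi$ are concave. Consequently, feasibility and margins are preserved under convex combinations.

**Lemma 1.** *Let $h,u$ be continuously differentiable functions of $\xi$ with mean zero under (4.1) for every $A\ge0$. Suppose that, for each fixed $(y_j)_{j\ne i}$, they form a strictly feasible pair of functions of $\theta$. Then $I(h,u)$ is an equivariant, exact and always shorter interval. Its endpoints are the unique solutions of*
$$
L+\Phi^{-1}(F_+(L))=y_i,\qquad U+\Phi^{-1}(F_-(U))=y_i. \tag{4.4}
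$$

The next lemma shows that a small step toward the direct interval absorbs a small perturbation.

**Lemma 2.** *Let $0<\kappa\le1$ satisfy $\kappa(\theta+2z)\le C_1\kappa(\theta)$, and let $(h,u)$ have margin $c_0\kappa$ with $c_0>0$. There is $c_1=c_1(\alpha,c_0,C_1)\in(0,1]$ with the following property. If $0<\epsilon\le1/2$ and $R$ is continuously differentiable with $|R|+|\dot R|\le c_1\epsilon\kappa$, then*
$$
\big((1-\epsilon)h+R,\ (1-\epsilon)u\big)
$$
*is strictly feasible, has margin $c_0\epsilon\kappa/2$, and has $F_\pm\in[\alpha\epsilon/4,\,1-\alpha\epsilon/4]$.*

A bounded odd function of $\xi$ has mean zero, which takes care of $u$. For $h$ we use a differential operator that produces unbiased estimators of zero. This is the idea of Wijsman's (1958) $D$-method for similar tests, implemented here through the identity of Stein (1981).

**Lemma 3.** *Let $\Omega(\xi)$ be a smooth antisymmetric matrix function whose derivatives of order at most two grow at most polynomially. Put*
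$$
G_k=\sum_l\partial_l\Omega_{kl},\qquad \mathcal N[\Omega]=\xi'G-\operatorname{div}(\Delta G).
$$
*Then $E\,\mathcal N[\Omega]=0$ under (4.1) for every $A\ge0$.*

### 4.2. The target pair

Below, $t$ stands for $\theta-\mu$ and $a$ for an estimate of $A$, which may be negative. For $b,s>0$ let
$$
h_{b,s}(t)=\tfrac12\{\Phi(s+bt)+\Phi(s-bt)\}-\Phi(z),\qquad
u_{b,s}(t)=\tfrac12\{\Phi(s+bt)-\Phi(s-bt)\}.
$$
This pair has $F_\pm=\Phi(bt\pm s)$. With $b=1/A$ and $s=z\sqrt{1+1/A}$, formula (4.3) gives the credible interval.

Fix $\eta\in(0,1/2)$ and constants $\delta,\lambda>0$ to be chosen. We use three pieces.

1. For $a\ge\delta$, take $b=1/a$ and $s=z\sqrt{1+1/a}$, and put
$$
f_1(t,a)=\frac1a e^{t^2/(2a)}\int_t^\infty h_{b,s}(x)e^{-x^2/(2a)}\,dx,\qquad u_1=u_{b,s}.
$$
Thus $f_1$ solves the equation $tf_1-a\partial_tf_1=h_{b,s}$ of Stein (1972).

2. For $|a|\le2\delta$, put $f_2(t)=(1-\eta)h_{1/\eta,z}(t)/t$, extended continuously at zero, and $u_2=(1-\eta)u_{1/\eta,z}$.

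3. For $a\le-\delta$, put $f_3(t)=-\lambda t/(\overline D+t^2)$ and $u_3=0$.

Let $\chi_1,\chi_2,\chi_3$ be a smooth partition of unity in $a$, supported in these three ranges. Define
$$
f=\sum_k\chi_kf_k,\qquad u=\sum_k\chi_ku_k,\qquad h=tf-a\,\partial_tf. \tag{4.5}
$$
For $a\ge2\delta$, this is the pair of the credible interval with $A=a$. Finally, put
$$
\Lambda=1+|a|,\qquad \ell=(\Lambda+t^2)^{1/2},\qquad \kappa(t,a)=\min\{1,\ell^2/\Lambda^2\}.
$$
Note that $\kappa(t+2z,a)\le(1+2z)^2\kappa(t,a)$.

**Lemma 4.** *One can choose $\delta\in(0,\eta^2]$ and $\lambda,c_0>0$, depending only on $(\eta,\alpha,\overline D)$, such that $2\delta\sup|\dot f_2|\le\eta$ and the following hold for all $a\ge-\overline D$:*

*(i) the pair $(h(\cdot,a),u(\cdot,a))$ has margin $c_0\kappa(\cdot,a)$, with $h$ even and $u$ odd in $t$;*

*(ii) $|\partial_t^j\partial_a^kf|\le C_{jk}\,\kappa\,\ell^{-1-j}\Lambda^{-k}$ for all $j,k\ge0$, with $C_{jk}$ free of $(t,a)$.*

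### 4.3. The interval

Choose a smooth function $\zeta\ge0$ with $\zeta(x)=0$ for $x\le0$ and $\zeta(x)=x$ for $x\ge\delta$. For $x\ge0$ and $j=1,\dots,n$, put
$$
\omega_j(x)=\frac{(x+d_j)^{-2}}{\sum_{k=1}^n(x+d_k)^{-2}},\qquad \gamma_j(x)=\frac{\mathbf c_j}{x+d_j}.
$$
Define a preliminary estimator and a one-step estimator of $A$ by
$$
\tilde A=\zeta\Big(\frac1n\sum_{j=1}^n(r_j^2-d_j)\Big),\qquad
\hat A=\sum_{j=1}^n\omega_j(\tilde A)(r_j^2-d_j)\ \ge-\overline D.
$$
With $\omega$ and $\gamma$ evaluated at $\tilde A$, put
$$
v=\rho^{-1}(1,-\gamma')',\qquad w=(0,\omega_1r_1,\dots,\omega_nr_n)',\qquad T=v'\xi .
$$
Then $T=\theta-\hat\mu$, where $\hat\mu$ depends only on $(y_j)_{j\ne i}$. As shown in Appendix A, $\hat\mu$ is a weighted least squares estimator of $\mu$.

The proposed interval is
$$
I_\eta=I\big((1-\epsilon)\mathcal N[\Omega],\ (1-\epsilon)u(T,\hat A)\big), \tag{4.6}
$$
where
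$$
\Omega=f(T,\hat A)(vw'-wv'),\qquad \epsilon=C_*/m,
$$
and $C_*$ is a sufficiently large constant. The key estimate says that the unbiased estimator of zero $\mathcal N[\Omega]$ is close to the target at every point of the sample space.

**Lemma 5.** *Under R1–R3, for large $m$, the function $R=\mathcal N[\Omega]-h(T,\hat A)$ satisfies*
$$
|R|+|\partial_\theta R|\le C\kappa(T,\hat A)/m\qquad\text{for all }\xi\in\mathbb R^{n+1},
$$
*where $C$ does not depend on $m$ or $\xi$.*

For example, if $p=0$ and all $D_j=1$, then
$$
\mathcal N[\Omega]=h+\frac{2(1+\hat A)}{m-1}\,(T\partial_af+\partial_t\partial_af),
$$
with the functions evaluated at $(T,\hat A)$.

For large $m$, the interval $I_i^E$ of Theorem 1 is $I_\eta$, with $\eta$ decreasing slowly as $m$ grows. For the finitely many remaining values of $m$, it is the interval of Theorem 3(i).

## 5. Concluding remarks

In the Fay–Herriot model, an always shorter EB interval need not have any coverage error, and exactness costs no expected length at order $m^{-1}$. The construction uses neither simulation nor randomization. Its endpoints solve two monotone scalar equations.

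The results are theoretical. We have not computed the tuning constants, or the value of $m$ from which (4.6) is guaranteed to be strictly feasible, and we report no simulation study. The interval of Theorem 3(i), used below that value, may shorten the direct interval only slightly. Exactness refers to the joint distribution of $y$ and $\theta$, and it relies on normality and known sampling variances. Good tuning for moderate $m$ and the best rate in Theorem 1(iii) remain open.

## Appendix A: Proofs of the theorems

Write $B=B_i$ and $\sigma=\sigma_i(A)$. For small $s$, the set $\{x:|\phi(x)-\phi(z)|\le s\}$ has Lebesgue measure at most $Cs$. Hence every measurable set $S$, of measure $|S|$, satisfies
$$
\int_S|\phi-\phi(z)|\ge c\min(1,|S|^2). \tag{A.1}
$$

For $A>0$ and any interval $I=[L,U]$, put
$$
Z_-=(L^B-L)/\sigma,\qquad Z_+=(U-U^B)/\sigma,\qquad Z=(Z_-,Z_+).
$$
The posterior probability of $I$ is $\Phi(z+Z_-)+\Phi(z+Z_+)-1$. Therefore
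$$
\frac{\phi(z)}{\sigma}\,(E|I|-2z\sigma)=E\mathcal L(Z)+P(\theta_i\in I)-(1-\alpha), \tag{A.2}
$$
where
$$
\mathcal L(Z)=\sum_\pm\{\phi(z)Z_\pm-\Phi(z+Z_\pm)+\Phi(z)\}
=\int_{[-z-Z_-,\,z+Z_+]\,\triangle\,[-z,z]}|\phi-\phi(z)|.
$$
By Taylor's theorem,
$$
0\le\mathcal L(Z)\le C|Z|^2,\qquad \mathcal L(Z)=\tfrac12z\phi(z)|Z|^2+O(|Z|^3). \tag{A.3}
$$
The symmetric difference above has measure at least $\min(2z,|Z|)$. By (A.1) and (A.3), for each $\varepsilon\in(0,1)$ there is $c_\varepsilon>0$ such that
$$
\mathcal L(Z)\ge\tfrac12(1-\varepsilon)z\phi(z)\min(|Z|^2,c_\varepsilon). \tag{A.4}
$$

The gradients of $L^B$ and $U^B$ with respect to $(\mu,A)$ are $(B,\ B^2(y_i-\mu)\mp z\dot\sigma)'$. Also $E(y_i-\mu)^2=1/B$ and $\dot\sigma^2=B^3/(4A)$. With $\nu=\operatorname{diag}(\nu_1,\nu_2)$, it follows that
$$
\sum_{\psi\in\{L^B,U^B\}}E\big[(\nabla\psi)'\nu\,\nabla\psi\big]
=2\{B^2\nu_1+(B^3+z^2\dot\sigma^2)\nu_2\}=\frac{2\sigma}{z}\,\Gamma_i(A). \tag{A.5}
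$$

### Proof of Theorem 1

We first fix $\eta$ and study $I_\eta$. Constants may depend on $\eta$.

*Step 1: Coverage and the length bound.* By Lemma 3, $\mathcal N[\Omega]$ has mean zero. The function $u(T,\hat A)$ is bounded and odd in $\xi$, so it also has mean zero.

For fixed $(y_j)_{j\ne i}$, the estimate $\hat A$ is fixed and $T$ is a translate of $\theta$. By Lemmas 4(i) and 5, Lemma 2 applies to the pair in (4.6) when $C_*$ is large enough and $m$ is large. Lemma 1 then shows that $I_\eta$ is equivariant, exact and always shorter.

The functions $F_\pm$ of $I_\eta$ differ uniformly by $O(m^{-1})$ from those of the target (4.5) at $(T,\hat A)$. They lie in $[c/m,1-c/m]$, so (4.4) gives
$$
|L-y_i|+|U-y_i|\le C\sqrt{\log m}. \tag{A.6}
$$

*Step 2: Moments of the estimators.* Fix $A_1<\infty$, let $A\in[0,A_1]$, and put $A^*=\zeta(A)$. In this step, orders of random variables refer to every fixed $L^k$ norm, uniformly in $A$. Since $\zeta$ is Lipschitz, $\tilde A-A^*=O(m^{-1/2})$.

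The variables $\varepsilon_j=r_j^2-d_j-A$ are independent and centered. The functions $\omega_j,\dot\omega_j,\ddot\omega_j$ are uniformly $O(1/n)$, and $\sum_j\omega_j=1$. Thus
$$
\hat A-A=\sum_j\omega_j(A^*)\varepsilon_j+(\tilde A-A^*)\sum_j\dot\omega_j(A^*)\varepsilon_j
+O\Big((\tilde A-A^*)^2\,\frac1n\sum_j|\varepsilon_j|\Big).
$$
The first term is $O(m^{-1/2})$, with variance $2/\sum_j(A+d_j)^{-2}$ when $A^*=A$. The other two terms are $O(m^{-1})$. By eigenvalue interlacing, $\sum_j(A+d_j)^{-2}=\operatorname{tr}(V^{-2})+O(1)$.

Next, $\hat\mu=\mu^*(\tilde A)$, where
$$
\mu^*(x)=\rho^{-1}\Big\{-\sum_{j\ne i}K_{j0}y_j+\gamma(x)'r\Big\}.
$$
For fixed $x$, this is a linear unbiased estimator of $\mu$ with variance $O(m^{-1})$. By (4.2), the vector $\gamma$ and its derivatives have norm $O(m^{-1/2})$. The same Taylor expansion therefore gives $\hat\mu=\mu^*(A^*)+O(m^{-1})$.

By (4.1), $\mu^*(A)$ is uncorrelated with $r$, whose coordinates span the error contrasts of $(y_j)_{j\neq i}$. Hence $\mu^*(A)$ is the generalized least squares estimator from those areas. Its variance is $\nu_1/\{1-\nu_1/(1+A)\}=\nu_1+O(m^{-2})$.

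We conclude that $\hat A-A$ and $\hat\mu-\mu$ are $O(m^{-1/2})$, and that, for $A\in[\delta,A_1]$,
$$
E(\hat\mu-\mu)^2=\nu_1+o(m^{-1}),\qquad E(\hat A-A)^2=\nu_2+o(m^{-1}). \tag{A.7}
$$
In particular, the event
$$
\mathcal E=\{|\hat A-A|+|\hat\mu-\mu|\le m^{-1/4}\}
$$
has probability $1-O(m^{-k})$ for every $k$. The variable $Y=y_i-\mu\sim N(0,1+A)$ is independent of $(\hat A,\hat\mu)$.

*Step 3: Length for $3\delta\le A\le A_1$.* On $\mathcal E$, for large $m$, we have $\hat A\ge2\delta$. Hence, uniformly in $\theta$,
$$
F_\pm(\theta)=\Phi(s_\pm(\theta))+O(m^{-1}),\qquad
s_\pm(\theta)=\frac{\theta-\hat\mu}{\hat A}\pm z\sqrt{1+1/\hat A}.
$$
Let $L^\circ$ and $U^\circ$ solve $\theta+s_\pm(\theta)=y_i$. They are $L^B$ and $U^B$ evaluated at $(\hat\mu,\hat A)$.

If $|\theta-L^\circ|\le1$, then $|s_+(\theta)|\le|Y|/(1+\hat A)+C$. For a large constant $C_2$, put
$$
H_m=\frac{C_2}m\exp\Big\{\frac12\Big(\frac{|Y|}{1+\hat A}+C_2\Big)^2\Big\}.
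$$
Suppose that $H_m\le1$. Changing $s_+$ by $\pm H_m$ changes $\Phi(s_+)$ by at least $H_m\phi(|s_+|+1)$, which exceeds the $O(m^{-1})$ error. Thus $|\Phi^{-1}(F_+)-s_+|\le H_m$ for $|\theta-L^\circ|\le1$. The function $\theta+s_+(\theta)$ has slope at least one, so (4.4) gives $|L-L^\circ|\le H_m$.

If $H_m>1$, then (A.6) gives $|L-L^\circ|\le C(\sqrt{\log m}+|Y|)$. In both cases, on $\mathcal E$,
$$
(L-L^\circ)^2\le C(\log m+Y^2)H_m^{1+\delta}.
$$
On $\mathcal E$ we also have
$$
\frac{(1+\delta)(1+A)}{(1+\hat A)^2}\le\frac{1+\delta}{1+3\delta}+o(1),
$$
which is bounded away from one. Integrating over $Y$ therefore gives
$$
E[(L-L^\circ)^2;\mathcal E]=O(m^{-1-\delta}\log m).
$$
The same bound holds for $U-U^\circ$.

Now expand $L^\circ$ and $U^\circ$ about $(\mu,A)$ on $\mathcal E$, and use (A.6) on its complement. This yields
$$
\sigma Z_\pm=z\dot\sigma(\hat A-A)\pm\{B(\hat\mu-\mu)+B^2Y(\hat A-A)\}+o_{L^2}(m^{-1/2}).
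$$
The leading terms are $O(m^{-1/2})$ in $L^4$, so $m|Z|^2$ is uniformly integrable. By independence, (A.7) and (A.5),
$$
\sigma^2E|Z|^2=2\sigma\Gamma_i/z+o(m^{-1}).
$$
Since $I_\eta$ is exact, (A.2) and (A.3) give
$$
E|I_\eta|=2z\sigma+\Gamma_i(A)+o(m^{-1}),\qquad\text{uniformly for }A\in[3\delta,A_1]. \tag{A.8}
$$

*Step 4: Length for all $A$.* By (A.2), $E|I_\eta|\ge2z\sigma$. For $A\ge A_1$, the excess is at most $2z\{1-\sigma_i(A_1)\}$, because $|I_\eta|<2z$.

Let $A\le3\delta$. On $\mathcal E$, for large $m$, we have $-\delta<\hat A\le4\delta\le4\eta^2$. Only the first two pieces of (4.5) then contribute. At $t=-\sqrt\eta$, their functions $F_+$ are at most
$$
\sup_{0<a\le4\eta^2}\Phi\Big(-\frac{\sqrt\eta}{a}+z\sqrt{1+1/a}\Big)
\qquad\text{and}\qquad 2\eta+\Phi(z-\eta^{-1/2}),
$$
respectively. Both bounds tend to zero with $\eta$. The target also satisfies $F_-(t)=1-F_+(-t)$.

Thus there are numbers $p_\eta\to0$ such that, on $\mathcal E$ and for large $m$,
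$$
F_+(\hat\mu-\sqrt\eta)\le p_\eta,\qquad F_-(\hat\mu+\sqrt\eta)\ge1-p_\eta.
$$
By (4.4), $I_\eta\subset[\hat\mu-\sqrt\eta,\hat\mu+\sqrt\eta]$ whenever, in addition, $|y_i-\hat\mu|\le\Phi^{-1}(1-p_\eta)$. In all other cases $|I_\eta|<2z$. Here $\operatorname{Var}(Y)\le2$. Combining these facts with (A.8) and letting $A_1\to\infty$, we obtain
$$
\lim_{\eta\to0}\ \limsup_{m\to\infty}\ \sup_{A\ge0}\big|E|I_\eta|-2z\sigma_i(A)\big|=0. \tag{A.9}
$$

*Step 5: Choice of $\eta$.* Choose $\eta_k\downarrow0$ so that the limit superior in (A.9) is less than $1/k$ at $\eta=\eta_k$. The corresponding $\delta_k\le\eta_k^2$ tend to zero.

Choose $m_1<m_2<\cdots$ so that three conditions hold for $\eta=\eta_k$ and $m\ge m_k$: Step 1 applies, the remainder in (A.8) is at most $1/(km)$ on $[3\delta_k,k]$, and the supremum in (A.9) is at most $1/k$.

Put $I_i^E=I_{\eta_k}$ for $m_k\le m<m_{k+1}$, and use Theorem 3(i) for $m<m_1$. Uniformity in $\beta$ follows from equivariance. ∎

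### Proof of Theorem 2

We combine (A.2) with the van Trees argument; see Gill and Levit (1995). Fix $A_0\in(A_1,A_2)$, $\varepsilon\in(0,1)$ and $M<\infty$. In this proof, $V_0$ is $V$ at $A_0$, and $\nu$ is evaluated at $A_0$.

Restrict $\beta$ to the line
$$
\beta=\mu\,(X'V_0^{-1}X)^{-1}x_i/\nu_1,
$$
on which $x_i'\beta=\mu$. If $x_i=0$, take $\beta=0$ and omit the coordinate $\mu$ below.

Let $\vartheta=(\mu,A)$ range over a square of small half-side $s$ about $\vartheta_0=(0,A_0)$. The Fisher information of $y$ equals $\nu^{-1}$ at $\vartheta_0$ and is at most $(1+Cs)\nu^{-1}$ on the square. Give $\vartheta$ a smooth prior density $\pi$ on the square that is free of $m$, vanishes on the boundary and has finite Fisher information. Expectations now include this prior.

Let $\psi(y_i,\vartheta)$ be $L^B$ or $U^B$. Let $\hat\psi$ be the corresponding endpoint of $I$, projected onto the range of $\psi(y_i,\cdot)$ over the square. Projection does not increase the error, and $|\hat\psi-\psi|\le C_Ms$ when $|y_i|\le M$. For small $s$, (A.4) therefore gives
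$$
\mathcal L(Z)\ge(1-\varepsilon)\frac{z\phi(z)}{2\sigma^2}\sum_\psi(\hat\psi-\psi)^2\,1\{|y_i|\le M\}. \tag{A.10}
$$

Put
$$
b=\nu\,\nabla\psi(y_i,\vartheta_0)\,1\{|y_i|\le M\},\qquad S=\nabla_\vartheta\log\{p(y\mid\vartheta)\pi(\vartheta)\}.
$$
Integration by parts in $\vartheta$ gives $E[(\hat\psi-\psi)b'S]=E[b'\nabla\psi]$. Completing the square,
$$
E[(\hat\psi-\psi)^2;|y_i|\le M]\ge2E[b'\nabla\psi]-E(b'S)^2.
$$
Given $(y_i,\vartheta)$, the part of $S$ due to the other areas has mean zero and covariance at most $(1+Cs)\nu^{-1}$. The rest of $S$ has bounded second moment, and $|b|=O(m^{-1})$. The right side is therefore at least
$$
E_{\vartheta_0}\big[(\nabla\psi)'\nu\,\nabla\psi;\ |y_i|\le M\big]-C_Ms/m-O(m^{-2}).
$$
Removing the restriction $|y_i|\le M$ changes this expression by at most $\varepsilon_M/m$, where $\varepsilon_M\to0$ as $M\to\infty$.

By (A.2), (A.5) and (A.10), the prior average of $E|I|-2z\sigma$ is at least
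$$
(1-\varepsilon)\Gamma_i(A_0)-\{C_Ms+C\varepsilon_M+o(1)\}/m.
$$
On the square, $\Gamma_i(A)=\Gamma_i(A_0)\{1+O(s)\}$, and $\Gamma_i(A_0)$ is of exact order $m^{-1}$. Let $m\to\infty$, $s\to0$, $M\to\infty$ and $\varepsilon\to0$, in that order. ∎

### Proof of Theorem 3

Put $N=m-p$ and $\iota=(1,0,\dots,0)'\in\mathbb R^N$. Constants in this proof may depend on the design.

*(i)* Let $Q=Q_0+|\xi|^2$ with $Q_0\ge1$. For small $\lambda>0$, take
$$
\Omega=\frac{\xi_0}{Q^2}(\iota\xi'-\xi\iota'),\qquad
h=-\frac{2z\rho\lambda}{N}\,\mathcal N[\Omega],\qquad u=\frac{\lambda\xi_0}{Q}.
$$
The form of $u$ is that of the shrinkage term in Stein (1956). Both $h$ and $u$ have mean zero.

Since $\operatorname{tr}\Omega=0$,
$$
\xi'G=\operatorname{div}\{\xi_0Q^{-2}(\xi_0\xi-|\xi|^2\iota)\}=\frac{N\xi_0^2-|\xi|^2}{Q^2}.
$$
Derivatives of $\Omega$ of order $k$ are $O(Q^{-1-k/2})$. Hence
$$
\mathcal N[\Omega]=\frac{N\xi_0^2-|\xi|^2}{Q^2}+O(Q^{-2}),\qquad \partial_0\,\mathcal N[\Omega]=O(Q^{-3/2}).
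$$
Here and below the constants are free of $Q_0$ and of small $\lambda$.

The functions $h,u$ and their derivatives in $\theta$ are $O(\lambda)$. For small $\lambda$, conditions (a) and (b) therefore hold strictly, with $F_\pm$ bounded away from 0 and 1.

For (c), note that $\dot\Psi(\Phi(-z))=1$, and that $Q$ changes by a bounded factor when $\theta$ moves by at most $2z$. The slack is thus
$$
\begin{aligned}
&u(\theta+2z)-u(\theta)-h(\theta+2z)-h(\theta)+O(\lambda^2/Q)\\
&\quad=2z\rho\lambda\Big\{\frac1Q-\frac{2\xi_0^2}{Q^2}+\frac{2(N\xi_0^2-|\xi|^2)}{NQ^2}\Big\}+O(\lambda Q^{-3/2}+\lambda^2/Q)\\
&\quad\ge\frac\lambda Q\Big\{2z\rho\Big(1-\frac2N\Big)-CQ_0^{-1/2}-C\lambda\Big\}.
\end{aligned}
$$
Since $N\ge3$ and $\rho>0$, this is positive for large $Q_0$ and small $\lambda$. Lemma 1 applies.

*(ii)* An equivariant interval has the form $y_i-\mathcal C(K'y)$ for an interval-valued function $\mathcal C$. It covers $\theta_i$ if and only if $e_i\in\mathcal C(K'y)$. If $q_i=1$, the $i$th row of $K$ is zero, so $e_i$ is independent of $K'y$. Then $|\mathcal C|<2z$ forces coverage below $1-\alpha$.

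Suppose now that $q_i<1$, $N\le2$, and the coverage is at least $1-\alpha$ for all $A$. We use a limiting argument in the manner of Blyth (1951). For $x\in\mathbb R^N$, put $k(e,x)=1\{e\in\mathcal C(x)\}-1\{|e|\le z\}$ and
$$
W(x)=-\int k\phi\,de=\int|k|\,|\phi-\phi(z)|\,de+\phi(z)\{2z-|\mathcal C(x)|\}.
$$
Then $0<W\le1$. Since $\int|k|\,de\le4z$, (A.1) gives $\int|k|\,de\le C\sqrt W$.

Let $\Sigma=A\,\mathrm{Id}+\Delta$ and $\psi_A(x)=\exp(-x'\Sigma^{-1}x/2)$. Since $K'y=\xi+\rho e_i\iota$, the coverage assumption says that
$$
\iint k(e,x)\,\phi(e)\,\psi_A(x-\rho e\iota)\,de\,dx\ge0.
$$
With $b=\iota'\Sigma^{-1}x$, we have
$$
\Big|\frac{\psi_A(x-\rho e\iota)}{\psi_A(x)}-1\Big|\le(|eb|+e^2/A)\exp(e^2/4+b^2).
$$
The function $(|e|+e^2)\exp(e^2/4)\phi(e)$ is bounded. It follows that
$$
\int W\psi_A\le C\int\sqrt W\;\Xi_A\psi_A,\qquad \Xi_A=(|b|+1/A)\exp(b^2). \tag{A.11}
$$
Under the density proportional to $\psi_A$, the variable $b$ is centered normal with variance at most $1/A$. For large $A$, therefore,
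$$
\int\Xi_A^2\psi_A\le CA^{N/2-1}\le C.
$$
The Cauchy–Schwarz inequality in (A.11) gives $\int W\psi_A\le C$. Since $\psi_A\uparrow1$, we obtain $\sqrt W\in L^2(\mathbb R^N)$.

The functions $\Xi_A\psi_A$ are bounded in $L^2$ and tend to zero locally uniformly, so they tend to zero weakly. Letting $A\to\infty$ in (A.11) gives $\int W=0$. This contradicts $W>0$. ∎

## Appendix B: Proofs of the lemmas

### Proof of Lemma 1

Put $\varphi_\pm(\theta)=\theta+\Phi^{-1}(F_\pm(\theta))$. By strict feasibility, these are increasing bijections of $\mathbb R$ with $\varphi_-<\varphi_+$. The set (4.3) equals $\{\varphi_-\le y_i\le\varphi_+\}$. It is therefore the interval $[L,U]$ given by (4.4), and $L<U$.

By (c), $\varphi_-(L+2z)>\varphi_+(L)=y_i$. Hence $U<L+2z$.

Next, $\theta_i<L$ holds if and only if $\Phi(e_i)>F_+(\theta_i)$. The variable $\Phi(e_i)$ is uniform and independent of $\xi$, so this event has probability $1-EF_+=\alpha/2$. Likewise $P(\theta_i>U)=EF_-=\alpha/2$.

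Finally, $\xi$ and $y_i-\theta$ are unchanged under $(y,\theta)\mapsto(y+Xb,\theta+x_i'b)$. This gives equivariance. ∎

### Proof of Lemma 2

The pair $(h/2,u/2)$ is the average of $(h,u)$ and $(0,0)$. It therefore satisfies
$$
F_\pm\in[\alpha/4,1-\alpha/4],\qquad F_+-F_-\ge(1-\alpha)/2,\qquad \dot F_\pm+J(F_\pm)\ge\phi(z)/2.
$$
Its slack is at least $c_0\kappa$ by assumption.

The functions $J$ and $\Psi$ are Lipschitz on $[\alpha/8,1-\alpha/8]$. For small $c_1$, the pair
$$
\mathcal P=\big(h/2+R/(2\epsilon),\ u/2\big)
$$
is thus strictly feasible, has $F_\pm\in[\alpha/8,1-\alpha/8]$, and has slack at least $c_0\kappa/2$.

The pair in the lemma equals $(1-2\epsilon)(h,u)+2\epsilon\mathcal P$. By concavity it is strictly feasible, has the stated range, and has slack at least $c_0\epsilon\kappa$. Averaging it with $(0,0)$ gives the stated margin. ∎

### Proof of Lemma 3

Antisymmetry gives $\operatorname{div}G=\sum_{k,l}\partial_k\partial_l\Omega_{kl}=0$. Gaussian integration by parts, which also holds for singular covariance matrices, gives
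$$
E[\xi'G]=E\operatorname{div}\{(A\,\mathrm{Id}+\Delta)G\}=E\operatorname{div}(\Delta G).\qquad ∎
$$

### Proof of Lemma 4

*(i)* We first prove the following claim. If $0<b\le b_0$ and $z\le s\le z\sqrt{1+b}$, then
$$
(h_{b,s},u_{b,s})\ \text{ has margin }\ c\min(1,b+b^2t^2),\qquad c=c(\alpha,b_0). \tag{B.1}
$$
Conditions (a) and (b) are clear. Put $x=\Phi(bt+2zb-s)$ and $x_0=\Phi(-z)$. The slack of the halved pair is
$$
\Big[\Psi\Big(\frac{x+x_0}2\Big)-\frac{\Psi(x)+\Psi(x_0)}2\Big]
+\frac12\Big[\Phi(bt+2z(1+b)-s)-\Phi(bt+s)\Big].
$$
The second bracket is the slack of the original pair. It is positive, because its two arguments differ by at least $zb$.

The first bracket is at least $c(x-x_0)^2$. Indeed, $\ddot\Psi<0$, so its ratio to $(x-x_0)^2$ extends to a positive continuous function on $[0,1]$.

Write $x=\Phi(-z+bt+s_1)$, where $0\le s_1\le2zb$. If $|bt|\ge1+2zb_0$, the first bracket is at least $c$. Otherwise all arguments of $\Phi$ are bounded, and the sum is at least a positive multiple of $(bt+s_1)^2+b$. Since $s_1^2\le Cb$, this is at least a positive multiple of $b^2t^2+b$. This proves (B.1).

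Now put $h_k=tf_k-a\partial_tf_k$, so that $(h,u)=\sum_k\chi_k(h_k,u_k)$. It suffices to treat each piece.

*Second piece.* By (B.1), the pair $(h_{1/\eta,z},u_{1/\eta,z})$ has a constant positive margin. Also $h_2=(1-\eta)h_{1/\eta,z}-a\dot f_2$, and $f_2$ has bounded derivatives. Apply Lemma 2 with weight $1$, $\epsilon=\eta$ and $R=-a\dot f_2$. Choose $\delta\le\eta^2$ so small that
$$
2\delta\sup(|\dot f_2|+|\ddot f_2|)\le c_1\eta.
$$
Then $(h_2,u_2)$ has a constant positive margin for $|a|\le2\delta$.

*First piece.* Use (B.1) with $b_0=1/\delta$, together with $\kappa\le\min(1,1/a+t^2/a^2)$.

*Third piece.* For $-\overline D\le a\le-\delta$,
$$
h_3=-\lambda\,\frac{t^4+(\overline D+a)t^2-a\overline D}{(\overline D+t^2)^2}\le-c\lambda,
\qquad |h_3|+|\partial_th_3|\le C\lambda.
$$
For small $\lambda$, conditions (a) and (b) hold. Moreover $F_-\ge\Phi(-z)$ and $F_+\le\Phi(z)-c\lambda$. This gives (c) and a constant positive margin.

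Since $\kappa\le1$, all three pieces have margin $c_0\kappa$ for some $c_0>0$. Each $h_k$ is even and each $u_k$ is odd.

*(ii)* The functions $f_2$ and $f_3$ are smooth, and their $j$th derivatives are $O((1+|t|)^{-1-j})$. For bounded $a$, the weight $\kappa$ is bounded below. The functions $\chi_k$ vary only on a bounded set. It therefore suffices to treat $f_1$ for $a\ge\delta$.

Write $h_1=H(x,b)$, with $x=t/a$ and $b=1/a\in[0,1/\delta]$. The function $H$ is smooth, bounded and even in $x$, and $H(0,0)=0$. All its derivatives of positive order decrease rapidly in $x$, uniformly in $b$. These properties are preserved by the operators $x\partial_x$ and $b\partial_b$. They imply
$$
(b+x^2)^{j/2}|\partial_x^jH|\le C_j\min(1,b+x^2),\qquad j\ge0,
$$
where evenness is used for $j=0$ and $j=1$.

Change variables to $(\tau,a)$, with $\tau=t/\sqrt a$. Write $\tilde h(\tau,a)=h_1(t,a)$ and $\tilde\kappa(\tau)=\min\{1,(1+\tau^2)/a\}$. At fixed $\tau$ we have $a\partial_a=-b\partial_b-\frac12x\partial_x$. Hence
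$$
|\partial_\tau^j(a\partial_a)^k\tilde h|\le C_{jk}\,\tilde\kappa(\tau)(1+|\tau|)^{-j}.
$$
The function $\tilde f=\sqrt a\,f_1$ equals
$$
\tilde f(\tau,a)=\int_0^\infty\tilde h(\tau+s,a)\,e^{-\tau s-s^2/2}\,ds.
$$
For $\tau,s\ge0$ we have $\tilde\kappa(\tau+s)\le C(1+s)^2\tilde\kappa(\tau)$ and
$$
\int_0^\infty s^l(1+s)^2e^{-\tau s-s^2/2}\,ds\le C_l(1+\tau)^{-l-1}.
$$
Differentiating under the integral gives, for $\tau\ge0$,
$$
|\partial_\tau^j(a\partial_a)^k\tilde f|\le C_{jk}\,\tilde\kappa(\tau)(1+|\tau|)^{-1-j}. \tag{B.2}
$$

For $t\sim N(0,a)$, we have $E\,\Phi(z\sqrt{1+1/a}\pm t/a)=\Phi(z)$. Thus the even function $\tilde h$ has mean zero under $N(0,1)$, and so $\tilde f$ is odd. Hence (B.2) holds for all $\tau$.

Finally, for $a\ge\delta$ we have $\tilde\kappa\asymp\kappa$, $\Lambda\asymp a$ and $\ell\asymp\sqrt a(1+|\tau|)$. Also
$$
\partial_t=a^{-1/2}\partial_\tau,\qquad a\partial_a\big|_t=a\partial_a\big|_\tau-\tfrac12\tau\partial_\tau.
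$$
So (B.2) gives (ii). ∎

### Proof of Lemma 5

Here $f,\Lambda,\ell$ and $\kappa$ are evaluated at $(T,\hat A)$. By (4.2), $\omega_j\asymp1/n$. Therefore
$$
\Lambda\asymp1+|r|^2/n\asymp1+\tilde A,\qquad 1\le\sqrt\Lambda\le\ell.
$$

For a scalar, vector or matrix function $\varphi$ of $\xi$, and a positive function $M$, write $\varphi=[M]$ if
$$
\|\partial_0^j\nabla_r^k\varphi\|\le C_{jk}\,M\,\ell^{-j}(n\Lambda)^{-k/2}\qquad\text{for all }j,k\ge0.
$$
The norms are Euclidean operator norms of multilinear maps, and the constants are free of $m$ and $\xi$. By the Leibniz rule, $[M_1][M_2]=[M_1M_2]$.

*Sizes of the ingredients.* We have $r=[\sqrt{n\Lambda}]$, and hence $\tilde A=[\Lambda]$. Say that a function $b(x)$ of $x\ge0$ has *order* $M$ if $\|b^{(k)}(x)\|\le C_kM(1+x)^{-k}$ for all $k\ge0$. The chain rule then gives $b(\tilde A)=[M]$ and $\dot b(\tilde A)=[M/\Lambda]$.

By (4.2) and R2:

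- the matrices $\operatorname{diag}(\omega_j)$ and $\operatorname{diag}(d_j\omega_j)$ have order $1/n$;
- the scalar $\bar d=\sum_j\omega_jd_j$ has order $1$;
- the vectors $\gamma$ and $\mathbf c-\operatorname{diag}(d_j)\gamma$ have order $n^{-1/2}$;
- the scalar $d_0-\mathbf c'\gamma$ has order $1/n$.

It follows that $\hat A=[\Lambda]$, $\gamma'r=[\sqrt\Lambda]$ and $T=[\ell]$. Lemma 4(ii) and the chain rule give
$$
f=[\kappa/\ell],\qquad \partial_tf=[\kappa/\ell^2].
$$

*Divergences.* Let $\varphi=[M]$ be scalar. If a vector $b$ has order $n^{-1/2}$ and a matrix $Q$ has order $1/n$, both evaluated at $\tilde A$, then
$$
\operatorname{div}_r(\varphi b)=b'\nabla_r\varphi+\varphi\,\dot b'\nabla_r\tilde A=[M/(n\sqrt\Lambda)],
$$
$$
\operatorname{div}_r(\varphi Qr)=\varphi\operatorname{tr}Q+(Qr)'\nabla_r\varphi+\varphi\,(\dot Qr)'\nabla_r\tilde A
=\varphi\operatorname{tr}Q+[M/n].
$$

For a vector field $\mathsf b$ on $\mathbb R^{n+1}$, write $\mathcal D_{\mathsf b}\varphi=\operatorname{div}(\varphi\,\mathsf b)$. The fields $v$ and $w$ are free of $\xi_0$, and so are
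$$
\Delta v=\rho^{-1}\begin{pmatrix}d_0-\mathbf c'\gamma\\ \mathbf c-\operatorname{diag}(d_j)\gamma\end{pmatrix},
\qquad
\Delta w=\begin{pmatrix}\mathbf c'\operatorname{diag}(\omega_j)\,r\\ \operatorname{diag}(d_j\omega_j)\,r\end{pmatrix}.
$$
Coordinate $0$ of $\Delta w$ is $[\sqrt\Lambda/n]$. Let $\dot v$ be the derivative of $v$ with respect to $\tilde A$. The two divergence formulas give
$$
\begin{aligned}
\mathcal D_w\varphi&=\varphi+[M/n], &
\mathcal D_{\Delta w}\varphi&=\bar d\varphi+[M/n],\\
\mathcal D_v\varphi&=\rho^{-1}\partial_0\varphi+[M/(n\sqrt\Lambda)], &
\mathcal D_{\Delta v}\varphi&=[M/(n\sqrt\Lambda)],\\
\mathcal D_{\dot v}\varphi&=[M/(n\Lambda^{3/2})], &
\mathcal D_{\Delta\dot v}\varphi&=[M/(n\Lambda^{3/2})].
\end{aligned} \tag{B.3}
$$
Also, $w'\nabla\tilde A$ and $(\Delta w)'\nabla\tilde A$ are both $[\Lambda/n]$.

*Expansion of $\mathcal N[\Omega]$.* We have $\operatorname{tr}\Omega=0$, $\xi'v=T$ and $\xi'w=\hat A+\bar d$. Hence
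$$
\xi'G=\sum_{k,l}\partial_l(\xi_k\Omega_{kl})=\mathcal D_w(Tf)-\mathcal D_v\{(\hat A+\bar d)f\}.
$$
Moreover,
$$
\operatorname{div}(\Delta G)=\sum_{k,l}\partial_k\partial_l\{f(\Delta v)_kw_l-f(\Delta w)_kv_l\}.
$$
Apply $\partial_l$ first in the first summand and $\partial_k$ first in the second. This gives the exact formula
$$
\begin{aligned}
\mathcal N[\Omega]={}&\mathcal D_w(Tf)-\mathcal D_v\{(\hat A+\bar d)f-\mathcal D_{\Delta w}f\}\\
&-\mathcal D_{\Delta v}\mathcal D_wf-\mathcal D_{\Delta\dot v}(f\,w'\nabla\tilde A)+\mathcal D_{\dot v}\big(f\,(\Delta w)'\nabla\tilde A\big).
\end{aligned}
$$

By (B.3), the first term is $Tf+[\kappa/n]$, and each term on the second line is $[\kappa/n]$. The expression in braces is $\hat Af+[\kappa/(n\ell)]$. Since $\partial_0\hat A=0$, $\partial_0T=1/\rho$ and $\sqrt\Lambda\le\ell$, its image under $\mathcal D_v$ is
$$
\rho^{-2}\hat A\,\partial_tf+[\kappa/n].
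$$
Finally, $\rho^{-2}=1+O(1/n)$ and $\hat A\,\partial_tf=[\kappa]$. Therefore
$$
\mathcal N[\Omega]=Tf-\hat A\,\partial_tf+[\kappa/n]=h(T,\hat A)+[\kappa/n].
$$
Since $\partial_\theta=\rho\,\partial_0$, $\ell\ge1$ and $n\asymp m$, the lemma follows. ∎

## References

Basu, R., Ghosh, J. K. and Mukerjee, R. (2003). Empirical Bayes prediction intervals in a normal regression model: Higher order asymptotics. *Statist. Probab. Lett.* **63** 197–203.

Blyth, C. R. (1951). On minimax statistical decision procedures and their admissibility. *Ann. Math. Statist.* **22** 22–42.

Burris, K. C. and Hoff, P. D. (2020). Exact adaptive confidence intervals for small areas. *J. Surv. Stat. Methodol.* **8** 206–230.

Casella, G. and Hwang, J. T. G. (2012). Shrinkage confidence procedures. *Statist. Sci.* **27** 51–60.

Chatterjee, S., Lahiri, P. and Li, H. (2008). Parametric bootstrap approximation to the distribution of EBLUP and related prediction intervals in linear mixed models. *Ann. Statist.* **36** 1221–1245.

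Cox, D. R. (1975). Prediction intervals and empirical Bayes confidence intervals. In *Perspectives in Probability and Statistics* (J. Gani, ed.) 47–55. Academic Press.

Datta, G. S., Ghosh, M., Smith, D. D. and Lahiri, P. (2002). On an asymptotic theory of conditional and unconditional coverage probabilities of empirical Bayes confidence intervals. *Scand. J. Stat.* **29** 139–152.

Fay, R. E. and Herriot, R. A. (1979). Estimates of income for small places: An application of James–Stein procedures to census data. *J. Amer. Statist. Assoc.* **74** 269–277.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli* **1** 59–79.

Hall, P. and Maiti, T. (2006). On parametric bootstrap methods for small area prediction. *J. R. Stat. Soc. Ser. B* **68** 221–238.

Hirose, M. Y. (2017). Non-area-specific adjustment factor for second-order efficient empirical Bayes confidence interval. *Comput. Statist. Data Anal.* **116** 67–78.

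Morris, C. N. (1983). Parametric empirical Bayes inference: Theory and applications. *J. Amer. Statist. Assoc.* **78** 47–55.

Nguyen, H. D. and Gupta, M. (2023). Finite sample inference for empirical Bayesian methods. arXiv:2302.14531.

Pratt, J. W. (1963). Shorter confidence intervals for the mean of a normal distribution with known variance. *Ann. Math. Statist.* **34** 574–586.

Qiu, Y., Zhang, L. and Liu, C. (2018). Exact and efficient inference for partial Bayes problems. arXiv:1802.04050.

Sen, A., Hirose, M. Y. and Lahiri, P. (2025). Reconciliation of Bayes and empirical Bayes interval estimation with application to small area estimation. arXiv:2511.13037.

Stein, C. (1956). Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. *Proc. Third Berkeley Symp. Math. Statist. Probab.* **1** 197–206.

Stein, C. (1972). A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. *Proc. Sixth Berkeley Symp. Math. Statist. Probab.* **2** 583–602.

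Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* **9** 1135–1151.

Wijsman, R. A. (1958). Incomplete sufficient statistics and similar tests. *Ann. Math. Statist.* **29** 1028–1045.

Yoshimori, M. and Lahiri, P. (2014). A second-order efficient empirical Bayes confidence interval. *Ann. Statist.* **42** 1233–1261.

Yu, C. and Hoff, P. D. (2018). Adaptive multigroup confidence intervals with constant coverage. *Biometrika* **105** 319–335.
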